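# How Far Can Real Data Pull Network Weights Out of Alignment?

Claude

*Autonomous unpublished manuscript*

## Abstract

Maennel et al. proved that training on Gaussian inputs with random labels aligns the covariance of the first-layer weights with the covariance of the data. They observed a similar effect with real images and real labels, where their symmetry argument does not apply. We prove a quantitative alignment theorem that needs neither assumption. For every distribution of inputs and labels, a weighted squared misalignment is at most a constant times the Kullback–Leibler divergence of the training set from the Gaussian random-label model. The bound does not depend on depth, width, learning rate or training time, and divergence zero gives the original theorem. It follows from a concentration inequality for a single training run. For evenly spaced eigenvalues we prove matching lower bounds, separately for real labels and for non-Gaussian inputs.

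## 1 Introduction

The first layer of a trained network tends to share its principal axes with the data. Maennel et al. [1, Proposition 1] explained this in an idealized setting. If the inputs are i.i.d. $\mathcal N(0,\Sigma_x)$, the labels are independent of them, and the initialization is isotropic, then a trained first-layer weight vector $w$ has mean zero and $\Sigma_w=\mathbb E[ww^T]$ is a function of $\Sigma_x$.

That result holds for all architectures and all training times. However, it rests on an exact symmetry, which informative labels or non-Gaussian inputs generally destroy. It also describes only an average over training runs. We keep its generality in the network and address these restrictions.

Our contributions are as follows.

- In the setting of [1], we show that every linear measurement of misalignment is sub-Gaussian in a **single run**, with a variance bound determined by the spectrum of $\Sigma_x$ and the sample size (Theorem 1).
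- We bound the misalignment for **arbitrary inputs and labels** by an information quantity that vanishes in the setting of [1] (Theorem 2).
- We show that the bound is **optimal up to a constant** for evenly spaced eigenvalues, whichever of the two assumptions is dropped (Theorem 3).

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

### 1.1 Motivating example

Take one linear neuron with loss $\frac12(\langle w,x\rangle-y)^2$, and let $\Sigma_x=I$. Alignment then means that $\Sigma_w$ is a multiple of $I$.

With Gaussian inputs and the real labels $y=\operatorname{sign}\langle e_1,x\rangle$, one full-batch step of size 1 from $w=0$ gives
$$\Sigma_w=\tfrac1nI+\tfrac2\pi\left(1-\tfrac1n\right)e_1e_1^T.$$

Now let the labels be random signs, and let $x$ have independent standardized coordinates with fourth moments $\mu_i$. One step of size $\eta$ on one example, from $w\sim\mathcal N(0,I)$, gives
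$$\Sigma_w=(1-2\eta+\eta^2d)I+\eta^2\operatorname{diag}(\mu_1,\dots,\mu_d).$$

So neither assumption can be dropped if alignment is to be exact. The question is how large the error can become for a deep network trained for an unlimited time.

### 1.2 Related work

The closest result is [1, Proposition 1]. Luo and Shen [2, Theorem 4.1] restate it for a general input distribution, but the second example shows that exact alignment fails in that generality. Guth et al. [3] study the weight covariances of networks trained on real labels.

Ba et al. [4] show that the first gradient step of a two-layer network is approximately of rank one. Mean-field analyses [5–7] describe whole training trajectories. These works give more detail than we do, but for specified models and label mechanisms and over limited time horizons.

Rotation equivariance is an established source of sample-complexity lower bounds [8–10]. From Li, Zhang and Arora [9] we take the idea of comparing the information in the labels with the size of the orthogonal group, as well as the use of quadratic threshold labels. Their Gaussian result concerns prediction error on isotropic inputs. The scale in our Definition 2 is the one appearing in Wahl's lower bounds for PCA [11].

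Our tools are classical. The upper bound uses curvature on compact groups [12, 13] and the duality between concentration and entropy [14]. The lower bound uses label-weighted second moments [15], Gaussian resolvent identities [16] applied to eigenvector overlaps as in [17], and the idea of programming an algorithm into SGD [18].

## 2 Covariance alignment without exact symmetry

### 2.1 Preliminaries

The columns of $X\in\mathbb R^{d\times n}$ are the vectors presented to the first layer. For a convolution they are the patches. We write $Y$ for the collection of all labels. The columns of $W\in\mathbb R^{d\times m}$ are the trained first-layer weights.

**Definition 1 (Equivariance).** A randomized function $v(X,Y)\in\mathbb R^d$ is *equivariant* if $v(UX,Y)$ has the law of $Uv(X,Y)$ for all $X,Y$ and $U\in O(d)$. A randomized symmetric matrix $C(X,Y)$ is *equivariant* if $C(UX,Y)$ has the law of $UC(X,Y)U^T$.

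This is our only assumption on training. It holds for SGD from a rotation-invariant initialization of $W$, independent of the other parameters $\theta$, with any schedule, momentum and weight decay. Indeed, the loss has the form $\ell(W^TX,Y,\theta)$, and its gradient in $W$ is $X(\nabla_1\ell)^T$. Hence $(W,X)\mapsto(UW,UX)$ maps trajectories to trajectories, as noted in [1, 9]. Coordinatewise methods such as Adam are not covered.

The main examples are a uniformly chosen column $w$ of $W$ and the matrix $C=WW^T/m$, for which $\mathbb EC=\Sigma_w$. Other examples are $C/\|C\|$, spectral projectors of $C$, and the second moment matrix of the displacement from initialization.

Fix $\Sigma_x\succ0$ and choose coordinates in which $\Sigma_x=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. As in [1], a symmetric matrix is *aligned* with $\Sigma_x$ if it acts as a scalar on each eigenspace of $\Sigma_x$.

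Let $\mathcal G$ be the group of orthogonal matrices commuting with $\Sigma_x$, and let $\Pi A$ be the average of $UAU^T$ over $U\in\mathcal G$. Then $\Pi$ is the orthogonal projection onto the aligned matrices. We study the misaligned part
$$R=\mathbb EC-\Pi\,\mathbb EC .$$

**Definition 2 (Admissible partition).** A partition of $\{1,\dots,d\}$ is *admissible* if indices with equal eigenvalues lie in the same block, and each block $I$ satisfies
$$\max_{i,l\in I}\log\frac{\lambda_i}{\lambda_l}\le c_0\min\Big\{1,\sqrt{|I|/n}\Big\},\qquad c_0=\frac1{2000}.$$
We write $b_i$ for the size of the block containing $i$.

The partition into eigenspaces is always admissible. Larger blocks group eigenvalues that $n$ samples cannot separate, and they give stronger bounds. The results below hold for every admissible partition.

### 2.2 Alignment in a single run

**Theorem 1.** *Let the columns of $X$ be i.i.d. $\mathcal N(0,\Sigma_x)$, and let $Y$ be independent of $X$. Let $v$ and $C$ be equivariant, with $|v|\le1$ and $\|C\|\le1$. With $\kappa=3600$, every $a\in\mathbb R^d$ and every symmetric $A$ with $\Pi A=0$ satisfy*
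$$\log\mathbb E e^{\langle a,v\rangle}\le\kappa\sum_i\frac{a_i^2}{b_i},\qquad \log\mathbb E e^{\langle A,C\rangle}\le\kappa\sum_{i,l}\frac{A_{il}^2}{b_i}.$$

For example, in one run an off-diagonal entry $C_{il}$ has Gaussian tails at scale $\min(b_i,b_l)^{-1/2}$.

The proof is in Appendix A. Rotations within a block are not symmetries of the data. However, once we condition on the data up to these rotations, they follow independent Gibbs measures on orthogonal groups. Admissibility lets the curvature of each group dominate the potential, apart from rare outliers that we treat separately.

### 2.3 Alignment for arbitrary inputs and labels

For an arbitrary joint law of $(X,Y)$, define
$$K=\mathrm{KL}\big(P_{X,Y}\,\big\|\,\mathcal N(0,\Sigma_x)^{\otimes n}\otimes P_Y\big).$$

**Theorem 2.** *Let $(X,Y)$ have any law. Let $v$ and $C$ be equivariant, with $|v|\le1$ and $\|C\|\le1$. Then*
$$\sum_i b_i\,(\mathbb Ev_i)^2\le4\kappa K,\qquad \sum_{i,l}\min(b_i,b_l)\,R_{il}^2\le4\kappa K. \tag{1}$$
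*In a single run, every symmetric $A$ with $\Pi A=0$ satisfies*
$$\mathbb E\langle A,C\rangle^2\lesssim(K+1)\sum_{i,l}A_{il}^2/b_i. \tag{2}$$
*Without the condition $\|C\|\le1$, the second sum in (1) is $\lesssim(K+1)\,\mathbb E\|C\|^2$.*

The proof, in Appendix B, is a change of measure in Theorem 1.

In the setting of [1] we have $K=0$. Apply (1) to $w\mathbf 1_{\{|w|\le s\}}/s$ and $C\mathbf 1_{\{\|C\|\le s\}}/s$, multiply by $s$, and let $s\to\infty$. This gives $\mathbb Ew=0$ and $\Sigma_w=\Pi\Sigma_w$ whenever these moments exist, which is Proposition 1 of [1].

The divergence is easy to bound in several cases.

- For i.i.d. examples, $K=n\,[\mathrm{KL}(P_x\|\mathcal N(0,\Sigma_x))+I(x;y)]$. Each dropped assumption contributes one term.
- For Gaussian inputs and $c$ classes, $K=I(X;Y)\le n\log c$. This holds for **every labelling rule**, even one that inspects the whole sample.
- Let $x=s+g$, where $s$ is any centered, square-integrable signal in a $p$-dimensional subspace, $g\sim\mathcal N(0,\Sigma_0)$ is independent, and $y$ is a function of $s$. Conditioning on $s$ gives $K\le\frac n2\log\det(\Sigma_0^{-1}\Sigma_x)$. This is $O(np)$ at bounded signal-to-noise ratio.

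### 2.4 Size of the misalignment

Let $N(b)=\#\{i:b_i<b\}$. When $\|C\|\le1$, the trivial bound is $\|R\|_F^2\le d$, and $\|R\|_F^2$ can be read as an effective number of misaligned directions.

**Corollary 1.** *If $C$ is equivariant and $\|C\|\le1$, then $\|R\|_F^2\lesssim N(b)+K/b$ for all $b>0$. Moreover:*

*(a) For any spectrum, with $\Lambda=\log(\lambda_{\max}/\lambda_{\min})$,*
$$\|R\|_F^2\lesssim\min\{K,\ K^{1/2}+(nK\Lambda^2)^{1/3}\}.$$

*(b) For a power law $\lambda_i=i^{-\gamma}$ with $\gamma>0$, we have $\|R\|_F^2\lesssim(1+\gamma)(nK)^{1/3}$.*

*(c) For $\lambda_i=1+iL/d$ with $0<L\le1$,*
$$\|R\|_F^2\lesssim\min\{d,K/b_*\},\qquad b_*=\min\Big\{d,\ \max\Big\{1,\frac{d^2}{nL^2}\Big\}\Big\}.$$

Bounds (a) and (b) do not involve the dimension. In case (c), take Gaussian inputs, a fixed number of classes and $n=O(d)$. Then the labels misalign only $O(1)$ of the $d$ directions, however long the network is trained.

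These bounds also control the misalignment score $M$ of [1]. If $\Sigma_w=\mathbb EC\succ0$, using $\Pi\Sigma_w$ in the infimum that defines $M$ gives
$$M(\Sigma_x,\Sigma_w)\le\tfrac12\operatorname{tr}\big((\Pi\Sigma_w)^{-1}R\,\Sigma_w^{-1}R\big)\le\frac{\|R\|_F^2}{2\lambda_{\min}(\Sigma_w)^2}.$$

For narrow layers the following version is more informative.

**Corollary 2.** *If the partition has $k$ blocks, then every equivariant $C$ and every $b>0$ satisfy*
$$\|R\|_*^2\lesssim\Big(N(b)+\frac{K+k}b\Big)\,\mathbb E\|C\|_F^2 .$$

Consider case (c) with $n\ge d$ Gaussian inputs and $c\ge2$ classes. Let $m_{\rm eff}=(\operatorname{tr}\Sigma_w)^2/\mathbb E\|C\|_F^2$ be the effective rank of the trained layer. The partition used to prove (c) gives
$$\frac{\|\Sigma_w-\Pi\Sigma_w\|_*}{\operatorname{tr}\Sigma_w}\lesssim\frac nd\sqrt{\frac{\log c}{m_{\rm eff}}}.$$

## 3 Breaking the alignment

The next result matches Corollary 1(c) simultaneously in $n$, $d$, $L$ and $K$.

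**Theorem 3.** *There is an absolute constant $\kappa_1$ with the following property. Let $d\ge2$, let $\lambda_i=1+iL/d$ with $0<L\le1$, and let $\kappa_1b_*\le K_0\le n$. In each of the two settings*

1. *inputs $\mathcal N(0,\Sigma_x)$ with binary labels,*
2. *centered inputs of covariance $\Sigma_x$ with labels independent of the inputs,*

*there are i.i.d. examples with $K\le K_0$ and an equivariant matrix $0\prec C\preceq I$ such that*
$$\|R\|_F^2\gtrsim\min\{d,K_0/b_*\}.$$
*One can take $C=WW^T$, where $W$ results from three SGD steps from a random orthogonal initialization, with suitable upper layers and loss.*

The proof is in Appendix C. The labels correlate neighbouring principal components. The network estimates these correlations inside narrow spectral windows of the sample covariance, which removes most of the sampling noise.

For $L=1$, Gaussian inputs, binary labels and $n\ge\kappa_1d$, the worst-case value of $\|R\|_F^2$ is therefore of exact order
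$$\min\{d,(n/d)^2\}.$$
Taking $d=\lceil n^{2/3}\rceil$ shows that the rate $n^{2/3}$ given by Corollary 1(a) for binary labels is also attained.

## 4 Concluding remarks

The alignment found in [1] is stable. For every equivariant training method, the squared misalignment is at most proportional to the divergence of the training set from the Gaussian random-label model. It is smaller still where the spectrum is crowded.

The bound is useful only when $K$ is moderate. It says nothing for overlapping patches, where $K=\infty$, and we have not estimated $K$ for natural images or optimized the constants. The network in Theorem 3 is built for the purpose, so standard architectures may stay better aligned than the worst case. We prove optimality only in the range stated there.

## A Proof of Theorem 1

We use three published facts.

- **(F1)** Let a probability measure have density proportional to $e^{-V}$ on a compact connected Riemannian manifold, with $\mathrm{Ric}+\mathrm{Hess}\,V\succeq\varrho>0$. Then every $\ell$-Lipschitz $g$ satisfies $\mathbb Ee^{t(g-\mathbb Eg)}\le e^{t^2\ell^2/(2\varrho)}$ [13, Chapter 5]. In the Frobenius metric, $SO(b)$ has Ricci curvature $(b-2)/4$ [12, Appendix F].
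- **(F2)** For a standard Gaussian $b\times n$ matrix $G$, the square roots of the $b$ eigenvalues of $GG^T$ all lie within $\sqrt b+t$ of $\sqrt n$, with probability at least $1-2e^{-t^2/2}$ [19]. The lower estimate is trivial when $b>n$.
- **(F3)** For a standard Gaussian vector $G$ and a Borel set $\mathcal E$, we have $\mathbb Ee^{\operatorname{dist}(G,\mathcal E)^2/4}\le1/\mathbb P(G\in\mathcal E)$ [20].

For a positive diagonal $b\times b$ matrix $\Gamma$ and $Z\in\mathbb R^{b\times n}$, define a probability measure on $O(b)$ by
$$q_{\Gamma,Z}(dh)\propto\exp\big(-\tfrac12\operatorname{tr}(\Gamma^{-1}hZZ^Th^T)\big)\,dh,$$
where $dh$ is Haar measure. Put $\rho_i=I-2e_ie_i^T$. Let $\mathcal F_b$ be the convex class of functions $g$ on $O(b)$ such that, for all $h,h'$,
$$|g(h)-g(h')|\le\sqrt b\,\|h-h'\|_F,\qquad\frac1b\sum_{i=1}^b|g(h)-g(\rho_ih)|\le1 .$$

Let the blocks be $I_1,\dots,I_k$, with sizes $d_j$ and coordinate projections $P_j$. Write $\Sigma_j$ for the corresponding block of $\Sigma_x$, and $X_j,Z_j$ for the corresponding rows of $X,Z$. The theorem rests on two claims.

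**Claim 1.** *Under the assumptions of Theorem 1, $(X,Y,C)$ can be realized as $(hZ,Y,hC_0h^T)$ with $h=\operatorname{diag}(h_1,\dots,h_k)$. Given $(Z,Y,C_0)$, the $h_j$ are independent with laws $q_{\Sigma_j,Z_j}$. The same holds for vectors, with $v=hv_0$.*

**Claim 2.** *Suppose the logarithms of the diagonal entries of $\Gamma$ differ by at most $\varepsilon=c_0\min\{1,\sqrt{b/n}\}$. There is a function $\omega\ge0$ of the singular values of $Z$ such that:*

*(i) for $q=q_{\Gamma,Z}$, all $g\in\mathcal F_b$ and all real $t$, we have $\mathbb E_qe^{t(g-\mathbb E_qg)}\le e^{2\omega(Z)+18t^2}$;*

*(ii) if $Z$ has i.i.d. $\mathcal N(0,\Gamma)$ columns, then $\mathbb Ee^{2\omega(Z)}\le2$.*

**Proof of Claim 1.** Draw $h$ from Haar measure on $\prod_jO(d_j)$, independently of $(X,Y)$, and set $Z=h^TX$. If $p$ is the density of $X$, then $(h,Z)$ has density $p(hZ)$. As a function of $h$, this factors into the stated densities.

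Run the procedure on $(Z,Y)$ with fresh randomness to obtain $C_0$. Then $(Y,C_0)$ is conditionally independent of $h$ given $Z$. By equivariance, given $(h,X,Y)$ the matrix $hC_0h^T$ has the law of $C(X,Y)$. The vector case is identical. ∎

**Proof of Claim 2.** If $b\le3$, the range of $g$ has length at most $2b\le6$, and Hoeffding's lemma gives (i) with $\omega=0$. So let $b\ge4$. Rescale $\Gamma$ and $Z$ so that $I\preceq\Gamma\preceq e^\varepsilon I$.

Put $\Delta=I-\Gamma^{-1}$ and $\Phi=ZZ^T-nI$. Then $\|\Delta\|\le\varepsilon$, and $q$ has density proportional to $\exp(\frac12\operatorname{tr}(\Delta h\Phi h^T))$. Obtain $\Phi'$ by clipping the eigenvalues of $\Phi$ to $[-b/(32\varepsilon),\,b/(32\varepsilon)]$, and let $q'$ be the measure with $\Phi'$ in place of $\Phi$.

Let $s_1,\dots,s_b$ be the square roots of the eigenvalues of $ZZ^T$, and define
$$\omega=\varepsilon\|\Phi-\Phi'\|_*=\sum_i\big(\varepsilon|s_i^2-n|-b/32\big)_+ .$$
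The two exponents differ by at most $\omega/2$, so $dq/dq'\le e^\omega$.

*Part (i).* The unit-speed geodesics are $e^{t\xi}h$, with $\xi$ skew-symmetric and $\|\xi\|_F=1$. Along them, the exponent of $q'$ has second derivative
$$\tfrac12\operatorname{tr}\big(\Delta[\xi,[\xi,h\Phi'h^T]]\big),$$
whose absolute value is at most $2\|\Delta\|\|\Phi'\|\le b/16$. The Ricci curvature is at least $b/8$. So (F1) applies on each component of $O(b)$ with $\varrho=b/16$, and bounds the centered moment generating function there by $e^{8t^2}$.

Since $\Delta$ is diagonal, each map $h\mapsto\rho_ih$ preserves $q'$ and exchanges the two components. The components therefore have equal mass. For every $i$, the two conditional means of $g$ differ by $\mathbb E_{q'}[g(h)-g(\rho_ih)\mid\det h=1]$. Averaging over $i$ bounds this difference by 1. Hence
$$\mathbb E_{q'}e^{t(g-\mathbb E_{q'}g)}\le e^{8t^2}\cosh(t/2)\le e^{9t^2}.$$
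Jensen's inequality and the density bound now give
$$\mathbb E_qe^{t(g-\mathbb E_qg)}\le\mathbb E_qe^{t(g-\mathbb E_{q'}g)}\;\mathbb E_qe^{-t(g-\mathbb E_{q'}g)}\le e^{2\omega+18t^2}.$$

*Part (ii).* Put $u_i=|s_i-\sqrt n|$. Then $\varepsilon|s_i^2-n|\le c_0(2u_i\sqrt b+u_i^2)$. If $u_i\le6\sqrt b$, this is at most $48c_0b<b/32$. Otherwise it is at most $\frac43c_0u_i^2\le\frac1{16}(u_i-3\sqrt b)^2$. Thus
$$2\omega\le\tfrac18\sum_i(u_i-3\sqrt b)_+^2 .$$

Write $Z=\Gamma^{1/2}G$. Let $\mathcal E$ be the set in (F2) with $t=\sqrt b$, which has probability at least $1-2e^{-2}>\frac12$. For $G'\in\mathcal E$, all $b$ values $s_i(\Gamma^{1/2}G')$ lie within $3\sqrt b$ of $\sqrt n$, because $(1+\varepsilon)(\sqrt n+2\sqrt b)\le\sqrt n+3\sqrt b$.

The ordered vector of singular values is 1-Lipschitz in the Frobenius norm, and $\|\Gamma\|\le2$. Therefore
$$\sum_i(u_i-3\sqrt b)_+^2\le2\operatorname{dist}(G,\mathcal E)^2,$$
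and (F3) gives (ii). ∎

**Proof of Theorem 1.** Use Claim 1, condition on $\Omega=(Z,Y,C_0)$, and set $F(h)=\langle A,hC_0h^T\rangle$. Each block is a union of eigenspaces, so $\mathcal G\subseteq\prod_jO(d_j)$. The conditional law of $h$ is invariant under left multiplication by $\mathcal G$. Since $\Pi A=0$, it follows that $\mathbb E[F\mid\Omega]=0$.

Define
$$\beta_j=\frac4{\sqrt{d_j}}\min\big\{\|AP_j\|_F\|C_0\|,\ \|A\|\|C_0P_j\|_F\big\}. \tag{3}$$
We check that $F$, as a function of $h_j$ alone, lies in $\beta_j\mathcal F_{d_j}$. If $h$ and $h'$ differ only in block $j$, then $h-h'=P_j(h-h')P_j$, and
$$F(h)-F(h')=\operatorname{tr}\big(A(h-h')C_0h^T\big)+\operatorname{tr}\big(Ah'C_0(h-h')^T\big).$$
Each term is bounded in absolute value by $\|h-h'\|_F$ times the minimum in (3). This gives the Lipschitz condition.

Next, with $C=hC_0h^T$,
$$|F(h)-F(\rho_ih)|=4\Big|\sum_{l\ne i}A_{il}C_{il}\Big|\le4|Ae_i|\,|Ce_i| .$$
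The average over $i\in I_j$ is at most $4\|AP_j\|_F\|C_0P_j\|_F/d_j\le\beta_j$. This gives the reflection condition. Both conditions survive averaging over the other blocks.

Let $\omega_j=\omega(Z_j)=\omega(X_j)$, and note that these variables are independent. Revealing $h_1,\dots,h_k$ in turn and applying Claim 2(i) to each martingale difference gives
$$\mathbb E[e^{tF}\mid\Omega]\le\exp\Big(2\sum_j\omega_j+18t^2\sum_j\beta_j^2\Big). \tag{4}$$

It remains to remove the cost of the $\omega_j$. For $|t|\le\frac14$ we have $e^{tx}\le1+tx+16t^2e^{|x|/4}$. Claim 2(i) at $\pm\frac14$ gives $\mathbb E_qe^{|g-\mathbb E_qg|/4}\le7e^{2\omega}$. So the bound in Claim 2(i) may be replaced by
$$\varphi(t,\omega)=\begin{cases}1+112\,t^2e^{2\omega},&|t|\le\frac14,\\ e^{2\omega+18t^2},&|t|>\frac14.\end{cases}$$
By Claim 2(ii), $\mathbb E\varphi(t,\omega_j)\le e^{224t^2}$ in both cases.

Since $\|C_0\|\le1$, each $\beta_j$ is at most the deterministic number $\bar\beta_j=4\|AP_j\|_F/\sqrt{d_j}$. The same martingale argument, followed by independence of the $\omega_j$, yields
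$$\mathbb Ee^F\le\prod_j\mathbb E\varphi(\bar\beta_j,\omega_j)\le\exp\Big(3584\sum_{i,l}A_{il}^2/b_i\Big).$$

For vectors, take $F=\langle a,hv_0\rangle$. Its conditional mean is zero because $-I\in\mathcal G$. In block $j$ its Lipschitz constant is at most $|P_ja|$, and its average reflection increment is at most $2|P_ja|/d_j$. The argument therefore applies with $\bar\beta_j=2|P_ja|/\sqrt{d_j}$. ∎

## B Proofs of Theorem 2 and the corollaries

Let $P$ be the true law of $(X,Y,C)$. Let $Q$ be its law when the same procedure is run on data from $\mathcal N(0,\Sigma_x)^{\otimes n}\otimes P_Y$. Then $\mathrm{KL}(P\|Q)=K$, which we may assume finite. The Donsker–Varadhan inequality states that
$$\mathbb E_PF\le K+\log\mathbb E_Qe^F. \tag{5}$$

We also need a second-moment form. Suppose $\mathbb E_Qe^{tF}\le Be^{t^2\sigma^2}$ for all $t$. Averaging over $t\sim\mathcal N(0,1/(4\sigma^2))$ gives $\mathbb E_Qe^{F^2/(8\sigma^2)}\le\sqrt2B$. By (5),
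$$\mathbb E_PF^2\le8\sigma^2\big(K+\log(\sqrt2B)\big). \tag{6}$$

**Proof of Theorem 2.** Set $A_{il}=\min(b_i,b_l)R_{il}$ and $V=\langle A,R\rangle$. The numbers $b_i$ are constant on eigenspaces and $\Pi R=0$, so $\Pi A=0$. Moreover,
$$\mathbb E_P\langle A,C\rangle=V,\qquad\sum_{i,l}A_{il}^2/b_i\le V.$$
Theorem 1 and (5) give $tV\le K+\kappa t^2V$. Taking $t=1/(2\kappa)$ gives $V\le4\kappa K$. For vectors, use $a_i=b_i\mathbb E_Pv_i$ in the same way.

Inequality (2) follows from Theorem 1 and (6). For unbounded $C$, apply (2) to $C/\|C\|$, with $0/0=0$. Cauchy–Schwarz then gives $V^2\lesssim\mathbb E\|C\|^2\,(K+1)V$. ∎

**Proof of Corollary 1.** Since $\|R\|\le2$, the rows and columns with $b_i<b$ contribute at most $8N(b)$ to $\|R\|_F^2$. By (1), the other entries contribute at most $4\kappa K/b$. Taking $b=1$ gives $\|R\|_F^2\lesssim K$.

We also always have $\|R\|_F^2\le4n$. Indeed, $\mathbb E[C\mid X,Y]$ commutes with every orthogonal matrix that fixes the columns of $X$. It therefore differs from a multiple of $I$ by a matrix of rank at most $n$ and norm at most 2. This settles (a) and (b) when $K>n^2$, so for these two parts assume $0<K\le n^2$.

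(a) For $0<b\le n$, sort the numbers $\log\lambda_i$ into bins of length $c_0\sqrt{b/n}$. A bin with at least $b$ indices is an admissible block. Split the other bins into eigenspaces. Then $N(b)\le b+\Lambda\sqrt{nb}/c_0$. Take $b=\min\{K^{1/2},(K^2/(n\Lambda^2))^{1/3}\}$.

(b) If $K^2<n$, then $K\le(nK)^{1/3}$ and we are done. Otherwise let $b=\lceil(K^2/n)^{1/3}\rceil\le n$ and $r=2\gamma\sqrt{nb}/c_0$. If at least $b$ indices satisfy $i\ge r$, cut them into consecutive blocks with sizes in $[b,2b)$. Each block has logarithmic spread at most $2\gamma b/r=c_0\sqrt{b/n}$, so it is admissible. Make all remaining indices singletons. Then $N(b)\le r+b\lesssim(1+\gamma)\sqrt{nb}$, which gives the claim.

(c) A run of $p$ consecutive indices has logarithmic spread at most $pL/d$. It is admissible if $p\le c_0^2\min\{d,d^2/(nL^2)\}$. If $c_0^2b_*\ge2$, use runs with sizes in $[b,2b)$, where $b=\lfloor c_0^2b_*/2\rfloor$. Otherwise use singletons and $b=1$. In both cases $N(b)=0$ and $b\gtrsim b_*$. Finally, $\|R\|_F^2\le\|\mathbb EC\|_F^2\le d$. ∎

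**Proof of Corollary 2.** Let $J$ be the projection onto the coordinates with $b_i\ge b$. The matrix $R-JRJ$ has rank at most $2N(b)$, and its Frobenius norm is at most $\mathbb E\|C\|_F$. Its squared trace norm is thus at most $2N(b)\,\mathbb E\|C\|_F^2$.

Let $A_0=\operatorname{sign}(JRJ)$ in the spectral sense, and let $A=A_0-\Pi A_0$. Then
$$A=JAJ,\qquad\|A\|\le2,\qquad\mathbb E_P\langle A,C\rangle=\|JRJ\|_*.$$
Apply (3) and (4) under $Q$ to $F=\langle A,C/\|C\|_F\rangle$. Here $\beta_j=0$ on blocks smaller than $b$, and $\sum_j\beta_j^2\le64/b$. Hence $\mathbb E_Qe^{tF}\le2^ke^{1152t^2/b}$. By (6), $\mathbb E_PF^2\lesssim(K+k)/b$, and Cauchy–Schwarz finishes the proof. ∎

## C Proof of Theorem 3

Put $\delta=L/d$, so that $\lambda_i=1+i\delta\in[1,2]$. Let $\nu=\lfloor n/2\rfloor$, and let $S=\frac1\nu\sum_{a\le\nu}x_ax_a^T$ be computed from the first $\nu$ inputs. In C.1 and C.2 the inputs are $\mathcal N(0,\Sigma_x)$.

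### C.1 Localization of the sample eigenvectors

**Claim 3.** *Let $T$ exceed a sufficiently large absolute constant. Suppose that*
$$T\max\{\delta,1/(\nu\delta)\}\le\eta_0\le L,\qquad\mu\in[1+L/4,\,1+3L/4].$$
*Then $\Psi=\eta_0^2((S-\mu)^2+\eta_0^2)^{-1}$ satisfies $\mathbb E\operatorname{tr}\Psi\lesssim\eta_0/\delta$. If $\mu=\lambda_i$, then also $1-\mathbb E\Psi_{ii}\lesssim1/T$. The implied constants do not depend on $T$.*

**Proof.** For $\eta\in[\eta_0,L]$ put $z=\mu+\mathrm i\eta$. Then $|z|\le3$ and $\nu\eta^2\ge T^2$. Define
$$G=(S-z)^{-1},\quad g_i=\mathbb EG_{ii},\quad\hat\tau=\frac{\operatorname{tr}(SG)}\nu=\frac{d+z\operatorname{tr}G}\nu,\quad\tau=\mathbb E\hat\tau .$$
We show that
$$|\tau|\le\eta/100\quad\Longrightarrow\quad|\tau|\lesssim\frac1{\nu\delta}\le\frac{\eta_0}T. \tag{7}$$
Assume the left-hand side.

Gaussian integration by parts gives
$$\mathbb E(SG)_{ii}=\lambda_i\,\mathbb E\big[G_{ii}(1-\hat\tau)-(GSG)_{ii}/\nu\big].$$
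Since $SG=I+zG$, this reads
$$(\lambda_i(1-\tau)-z)g_i=1+r_i,\qquad r_i=\lambda_i\mathbb E[G_{ii}(\hat\tau-\tau)]+\frac{\lambda_i}\nu\mathbb E(GSG)_{ii}. \tag{8}$$

The gradient of $\operatorname{tr}G$ in $x_a$ is $-2G^2x_a/\nu$. By the Gaussian Poincaré inequality,
$$\operatorname{Var}(\operatorname{tr}G)\le\frac8\nu\mathbb E\operatorname{tr}(S|G|^4)\le\frac{8\operatorname{Im}\tau}{\eta^3}.$$
Hence $\operatorname{Var}\hat\tau\le(\nu\eta)^{-2}$. We also have $\mathbb E\sum_l|G_{il}|^2=\operatorname{Im}g_i/\eta$, $GSG=G+zG^2$ and $\eta|g_i|\le1$. Together these give
$$|r_i|\le\frac2{\nu\eta^2}\Big(\sqrt{\eta|g_i|}+4\eta|g_i|\Big)\le\frac{10}{T^2}\sqrt{\eta|g_i|}. \tag{9}$$

Set $\zeta=z/(1-\tau)$. Then $|\zeta-z|\le4|\tau|\le\eta/25$, so $\operatorname{Im}\zeta\in[\eta/2,2\eta]$ and $\operatorname{Re}\zeta\in[1+L/5,1+4L/5]$. Equation (8) becomes
$$g_i=\frac{1+r_i}{(1-\tau)(\lambda_i-\zeta)}. \tag{10}$$
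In particular $|g_i|\le3/|\lambda_i-\zeta|$. Inserting this in (9) and using $\eta\ge\delta$ gives
$$\sum_i\frac{|r_i|}{|\lambda_i-\zeta|}\lesssim\sum_i\frac{\eta^{1/2}}{|\lambda_i-\zeta|^{3/2}}\lesssim\frac1\delta .$$

For the main term, comparison with an integral gives
$$\Big|\delta\sum_i\frac1{\lambda_i-\zeta}-\int_1^{1+L}\frac{ds}{s-\zeta}\Big|\le\delta\int_{\mathbb R}\frac{ds}{|s-\zeta|^2}\lesssim1 .$$
The first integral is bounded by an absolute constant, because $|1-\zeta|$ and $|1+L-\zeta|$ both lie in $[L/5,3L]$. Thus $|\sum_ig_i|\lesssim1/\delta$. Since $d\le1/\delta$, this proves (7).

At $\eta=L$ we have $|\tau|\le4/(\nu\delta)\le\eta/100$ directly. For large $T$, (7) improves $\eta/100$ to $\eta/200$. By continuity in $\eta$, all the estimates therefore hold down to $\eta=\eta_0$.

There $\Psi=\eta_0\operatorname{Im}G$, which gives the trace bound. If $\mu=\lambda_i$, then (7), (9) and (10) give $\eta_0g_i=\mathrm i\,(1+O(1/T))$. ∎

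### C.2 Gaussian inputs with real labels

**Spectral windows.** Let $w=\lceil3Tb_*\rceil$. We construct disjoint intervals and at least $d/16$ disjoint pairs $(i,i+1)$. Each pair is assigned to an interval, and the spectral projector $P$ of $S$ on that interval satisfies
$$\mathbb E\operatorname{tr}P\lesssim w,\qquad\mathbb E|Pe_l-e_l|^2\lesssim1/T\quad(l=i,i+1). \tag{11}$$

If $d<32w$, use the single interval $\mathbb R$ and the pairs $(1,2),(3,4),\dots$. Then $P=I$ and (11) holds.

If $d\ge32w$, then $b_*=\max\{1,1/(n\delta^2)\}$, and Claim 3 applies with $\eta_0=w\delta$. Use those intervals $[1+4j\eta_0,\,1+4(j+1)\eta_0)$ that lie in $[1+L/4,1+3L/4]$. There are at least $d/(8w)-2\ge d/(16w)$ of them. In interval $j$, split the indices $4jw+w\le i<4jw+3w$ into $w$ consecutive pairs.

With $\mu$ the midpoint of the interval, $P\preceq5\Psi$. With $\mu=\lambda_l$, which is at distance at least $\eta_0$ from the complement of the interval, $I-P\preceq2(I-\Psi)$. So Claim 3 gives (11).

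**Labels.** Select
$$p=\big\lceil\min\{d/16,\ K_0/(\kappa_1b_*)\}\big\rceil\le\frac{2K_0}{\kappa_1b_*}$$
of the pairs. Writing $x^{(i)}$ for the coordinates of $x$, put
$$\psi(x)=\sum_{\text{selected }(i,i+1)}\frac{x^{(i)}x^{(i+1)}}{\sqrt{\lambda_i\lambda_{i+1}}},\qquad\alpha=\sqrt{K_0/n}.$$
Draw $y\in\{\pm1\}$ with $\mathbb E[y\mid x]=\alpha\operatorname{sign}\psi(x)$. The label is marginally uniform. Bounding KL by $\chi^2$ gives $K\le n\alpha^2=K_0$.

**The statistic.** Conditionally on the first coordinate of each pair, $\psi$ is Gaussian with a $\chi^2_p$ variance. Hence $a_0:=\mathbb E|\psi|/p\gtrsim p^{-1/2}$. From the next $\nu$ examples form
$$D=\frac1{\nu\alpha a_0}\sum_{\nu<a\le2\nu}y_ax_ax_a^T.$$
Coordinate sign changes and exchangeability of the standardized pairs show that
$$A:=\mathbb ED=\sum_{\text{selected }(i,i+1)}\sqrt{\lambda_i\lambda_{i+1}}\,\big(e_ie_{i+1}^T+e_{i+1}e_i^T\big).$$
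For vectors $u,u'$ of length at most 1, Gaussian fourth moments give
$$\operatorname{Var}(u^TDu')\le\frac{12}{\nu\alpha^2a_0^2}\lesssim\frac p{K_0}. \tag{12}$$

Summing over the window projectors, define
$$B=\sum_PPDP,\qquad C=C(S,D)=\tfrac12(I+\tanh B).$$
This matrix is equivariant and satisfies $0\prec C\preceq I$.

**Its misalignment.** Fix a selected pair, with projector $P$. The vectors $v_\pm=(e_i\pm e_{i+1})/\sqrt2$ are eigenvectors of $A$, with eigenvalues $\pm\sqrt{\lambda_i\lambda_{i+1}}$. For either eigenpair $(v,\theta)$,
$$(B-\theta)Pv=P(A-\theta)(Pv-v)+P(D-A)Pv .$$
The function $\tanh$ is 1-Lipschitz and bounded by 1, and $\|A-\theta\|\le4$. The spectral theorem therefore gives
$$|(\tanh B-\tanh\theta)v|\le6|v-Pv|+|P(D-A)Pv| . \tag{13}$$

The matrices $D$ and $P$ are independent. Summing (12) over an orthonormal basis of the range of $P$ and using (11), we get
$$\mathbb E|P(D-A)Pv|^2\lesssim wp/K_0\lesssim T/\kappa_1.$$
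The expectation of (13) is thus $\lesssim T^{-1/2}+(T/\kappa_1)^{1/2}$. Choose $\kappa_1=T^2$, with $T$ an absolute constant so large that this expectation is at most $\frac14$. Then
$$\mathbb EC_{i,i+1}=\tfrac14\,\mathbb E\big[v_+^T\tanh(B)v_+-v_-^T\tanh(B)v_-\big]\ge\tfrac12\big(\tanh1-\tfrac14\big)>\tfrac14. \tag{14}$$
Aligned matrices are diagonal, so $\|R\|_F^2\ge p/8\gtrsim\min\{d,K_0/b_*\}$.

### C.3 Non-Gaussian inputs with random labels

We encode the label of C.2 in the length of the input. Let $\phi$ be the density of $\mathcal N(0,\Sigma_x)$. Under $x\mapsto|x|^2$, each signed measure $x^{(i)}x^{(l)}\operatorname{sign}\psi(x)\,\phi(x)\,dx$ has an image with an integrable density.

The Hobby–Rice theorem [21] states that finitely many integrable functions on an interval are all orthogonal to some $\pm1$-valued step function. Apply it to these densities and to the constant 1, on each interval $[j/k,(j+1)/k)$. This gives a function $s_k:[0,\infty)\to\{\pm1\}$. It integrates to zero on each of these intervals, so $\int s_kf\to0$ as $k\to\infty$ for every $f\in L^1$.

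Define
$$\phi_k(x)=\phi(x)\big(1+\alpha s_k(|x|^2)\operatorname{sign}\psi(x)\big).$$
This is a probability density, because negating the first coordinate of each pair negates $\psi$ and preserves $|x|$ and $\phi$. It is even, hence centered. Its covariance is exactly $\Sigma_x$ by the choice of $s_k$. Its $\chi^2$-divergence from $\phi$ is $\alpha^2$, so $K\le K_0$ when the labels are independent of the inputs.

Compute $C$ as before, with $s_k(|x|^2)$ in place of $y$. It remains equivariant. For bounded continuous $f$,
$$\mathbb E_{\phi_k}f\big(x,s_k(|x|^2)\big)=\sum_{y=\pm1}\int f(x,y)\,\frac{1+ys_k(|x|^2)}2\,\big(1+\alpha y\operatorname{sign}\psi(x)\big)\phi(x)\,dx .$$
The terms containing $s_k$ tend to zero. So $(x,s_k(|x|^2))$ converges in law to the pair $(x,y)$ of C.2.

The statistic $C$ is bounded. It is continuous unless an eigenvalue of $S$ is a window endpoint, which has probability zero. Hence $\mathbb EC$ converges, and the strict inequalities (14) hold for large $k$.

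### C.4 Realization by SGD

The condition $n\ge\kappa_1b_*$ implies $n\ge\sqrt{\kappa_1}\,d$. So $\nu\ge d$, and $S$ is almost surely invertible.

Let $W_0$ be Haar distributed on $O(d)$, and write $z=W^Tx$. The upper layers have a scalar parameter $u$ and symmetric matrix parameters $\Theta_1,\Theta_2$, all initialized at zero. Let $\chi_j$ be smooth, equal to 1 near $j$ and to 0 near the other integers. Use the per-example loss
$$\ell=-u-\chi_0(u)\,z^T\Theta_1z-\chi_1(u)\,\frac{y\,z^T\Theta_2z}{\alpha a_0}-\tfrac12\chi_2(u)\,z^THz,$$
where
$$H=\big(\Theta_1^{-1}C(\Theta_1,\Theta_2)\Theta_1^{-1}\big)^{1/2}-\Theta_1^{-1}$$
if $\Theta_1\succ0$, and $H=0$ otherwise.

Take three steps of size 1, using as minibatches the first $\nu$ examples, the next $\nu$, and the first $\nu$ again. Almost surely the loss is smooth near each point where a gradient is taken. Each step increases $u$ by 1.

The first two steps leave $W$ unchanged and set $\Theta_1=W_0^TSW_0$ and $\Theta_2=W_0^TDW_0$. The third gives $W=W_0(I+\Theta_1H)$. Therefore
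$$WW^T=W_0\,C(\Theta_1,\Theta_2)\,W_0^T=C(S,D).$$
For the setting of C.3, replace $y$ in the loss by $s_k(|z|^2)$. This is almost surely locally constant, and it equals $s_k(|x|^2)$ while $W=W_0$. ∎
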